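# The exact worst-case cost of uniformly valid causal inference with log-concave covariates and polynomial outcome models

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniformly valid causal inference requires adjusting for covariates that may be instruments, and this inflates the variance. We determine how large the inflation can be when the covariates are log-concave and the outcome regressions are polynomials of degree at most $d$. Only the treated fraction is restricted: there is no propensity score model and no overlap condition. For the mean of a potential outcome, the worst design, over all dimensions and for every degree, is a sharp cut-off in one exponential covariate. This follows from a Remez-type inequality for log-concave measures, which we prove with its best constant. For a constant treatment effect the worst variance inflation is of order $d$, and it is exactly four for linear adjustment. We then give a double-selection outcome regression estimator that is uniformly valid and obeys these bounds. It requires a fixed degree, $p$ well-conditioned features, sub-Gaussian errors and outcome sparsity $o(\sqrt n/\log(p\vee n))$. For the mean of a potential outcome, no uniformly valid interval has a smaller worst-case constant.

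## 1. Introduction

Selecting covariates by their association with the outcome gives intervals that are not uniformly valid (Leeb and Pötscher, 2005). The usual remedy is to adjust also for predictors of treatment (Belloni, Chernozhukov and Hansen, 2014; Farrell, 2015). Some of these are instruments, which increase the variance without removing bias (Hahn, 2004). For augmented inverse probability weighting (AIPW) the increase has no upper bound.

Moosavi, Häggström and de Luna (2021) examine this trade-off. They study least squares imputation on the union of two selected sets, and give conditions under which its bias is uniformly small. In their simulations it is much less variable than AIPW and covers well, but they have no guarantee of coverage. Their work leaves two questions. How much can uniform validity be forced to cost? Can an outcome regression estimator be uniformly valid at that cost?

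We answer both for log-concave covariates, a class that includes Gaussian vectors and uniform laws on convex bodies, and for correctly specified polynomial outcome regressions.

* Theorem 1 and Corollary 1 give the exact worst-case variance of regression adjustment for $E\,Y(1)$, for every degree and treated fraction. No number of instruments, combined in any way, is worse than a cut-off in a single exponential covariate.
* Theorem 2 treats a constant effect. Linear adjustment at most doubles the homoscedastic standard error of a randomised trial with the same treated fraction.
* Theorems 3 and 4 concern sparse high-dimensional models. After a change to its treatment selection step, the double-selection outcome regression estimator is uniformly asymptotically normal over assignment mechanisms with treated fraction bounded away from zero and one. Its worst-case constant is optimal for $E\,Y(1)$, and within a factor two of optimal for the average causal effect.

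The two answers are linked. Each covariate that the new step selects raises the variance by a definite amount. Since the variance is bounded, few covariates are selected, even if treatment depends on all of them.

Section 2 reviews related work. Section 3 gives the variance bounds, Section 4 the estimator, and Section 5 some numerical values. Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Uniform validity without overlap: a review

### 2.1 Setting

We observe $n$ independent copies of $(X,T,Y)$, with $T$ binary and $Y=Y(T)$. Write
$$e(X)=P(T=1\mid X),\qquad \pi=P(T=1),\qquad m_t(X)=E\{Y(t)\mid X\}.$$
The targets are $\tau_1=E\,Y(1)$ and $\tau=E\{Y(1)-Y(0)\}$. Sample averages are denoted by $E_n$.

**Assumption 1 (No unobserved confounding).** $(Y(0),Y(1))$ is independent of $T$ given $X$.

**Assumption 2 (Log-concavity).** $X$ has a log-concave law on $\mathbb R^m$, where $m$ is arbitrary.

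Assumption 2 takes the place of overlap, which is restrictive in high dimensions (D'Amour et al., 2021). It concerns the covariates only.

### 2.2 Inference without a propensity score model

With a sparse linear outcome model, the lasso can be debiased without a model for treatment (Javanmard and Montanari, 2014). The closest causal result is that of Athey, Imbens and Wager (2018). They impose conditions on the design within a treatment arm, together with either overlap or a bound on a Mahalanobis norm of the target contrast. Such conditions depend on the assignment mechanism. Theorem 1 shows that the bounds on the eigenvalues and on the Mahalanobis norm follow from the covariate law and the treated fraction alone.

Van de Geer (2019) studies debiasing along a population lasso direction, and such a direction appears in our influence function. Cha, Chiang and Sasaki (2021) use greedy selection for inference, under decay conditions on the coefficients of both nuisance regressions.

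### 2.3 Extrapolation of polynomials

For a constant effect and a cut-off at the median, linear adjustment inflates the variance by about 2.75 for a normal covariate and by 4 for a uniform one (Goldberger, 1972; Schochet, 2009). These are calculations for particular designs.

That some dimension-free bound exists follows from the inequality of Carbery and Wright (2001). Kalavasis, Zadik and Zampetakis (2024) use that inequality for transfer learning, and Cai et al. (2025) use extrapolation to identify treatment effects without overlap. When a polynomial is measured by its supremum on the observed set, sharp inequalities follow from dilation arguments and the classical Remez inequality (Nazarov, Sodin and Volberg, 2003; Fradelizi, 2009).

Variances depend instead on the $L^2$ norm over the observed set. To our knowledge, the best constant for that norm and the extremal design have not been determined before.

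## 3. The worst-case cost of adjustment

### 3.1 Heterogeneous causal effect

Fit $m_1$ by least squares among the treated, using a fixed space of polynomials that contains $m_1$ and the constants. Average the predictions over the whole sample. With error variance $\sigma^2$, the asymptotic variance is
$$\operatorname{Var}m_1(X)+\sigma^2\sup_f\frac{\{Ef(X)\}^2}{E\{e(X)f(X)^2\}},\tag{3.1}$$
where $f$ ranges over that space. The supremum is at least $1/\pi$, with equality under complete randomisation.

Put $\xi=-\log(1-\pi)$. The *exponential cut-off design* has one standard exponential covariate and $T=1\{X\le\xi\}$. For $0<r\le2$ define
$$R_{d,r}(\pi)=\max_g\frac{\big(\int_\xi^\infty|g(x)|^r\exp(-x)\,dx\big)^{1/r}}{\big(\int_0^\xi g(x)^2\exp(-x)\,dx\big)^{1/2}},$$
where $g$ ranges over the nonzero polynomials in one variable of degree at most $d$.

**Theorem 1.** Let $d\ge1$, $0<\pi<1$ and $0<r\le2$. Under Assumption 2, for every measurable $e:\mathbb R^m\to[0,1]$ with $Ee(X)\ge\pi$ and every polynomial $f$ of degree at most $d$,
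$$\big[E\{(1-e(X))|f(X)|^r\}\big]^{1/r}\le R_{d,r}(\pi)\,\big[E\{e(X)f(X)^2\}\big]^{1/2}.\tag{3.2}$$
The constant is attained in the exponential cut-off design.

The case $r=2$ transfers squared prediction error, and eigenvalue bounds, between a treatment arm and the population. The case $r=1$ controls (3.1). Let $p_0,p_1,\dots$ be the orthonormal polynomials for the weight $\exp(-x)$ on $(0,\xi)$, and set
$$\Gamma_d(\pi)=\frac1\pi+\sum_{k=1}^d\Big(\int_\xi^\infty p_k(x)\exp(-x)\,dx\Big)^2 .$$

**Corollary 1.** Under the conditions of Theorem 1,
$$\{Ef(X)\}^2\le\Gamma_d(\pi)\,E\{e(X)f(X)^2\},$$
and the constant is attained in the exponential cut-off design. In particular,
$$\pi\Gamma_1(\pi)=1+\frac{(1-\pi)^2\xi^2}{\pi^2-(1-\pi)\xi^2}.$$
For fixed $\pi$, $\Gamma_d(\pi)$ is of exact order $(d!)^2(4/\xi)^{2d}$ as $d\to\infty$.

Thus adjusting for all covariates multiplies (3.1) by at most $\pi\Gamma_d(\pi)$, compared with an oracle that removes every instrument.

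### 3.2 Homogeneous causal effect

If $m_1-m_0$ is constant, the least squares coefficient of $T$ has homoscedastic asymptotic variance $\sigma^2/\min_fE\{T-f(X)\}^2$. Let $M_d$ be the smallest constant such that
$$\operatorname{Var}T\le M_d\,E\{T-f(X)\}^2\tag{3.3}$$
for all log-concave $X$, all binary $T$ and all polynomials $f$ of degree at most $d$.

**Theorem 2.** $M_1=4$, attained by a uniform covariate split at its median. There are absolute constants $c,C>0$ with $cd\le M_d\le Cd$ for all $d\ge1$.

The worst-case cost is therefore linear in the degree for a constant effect and factorial for a heterogeneous one. In neither case does it depend on the number of covariates.

## 4. A uniformly valid double-selection outcome regression estimator

Let $\phi=(\phi_1,\dots,\phi_p)'$ be known polynomials in $X$ of degree at most $d$, with $\phi_1=1$. Suppose that $m_0$ and $m_1$ lie in their span. Write $Y=\psi(T,X)'\beta+\varepsilon$, where $E(\varepsilon\mid T,X)=0$, and let the target be $\theta=E\{\omega(X)\}'\beta$. We treat three cases together.

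| Case | $\theta$ | $\psi$ | $\omega$ | $\Gamma$ |
|---|---|---|---|---|
| (a) | $\tau_1$ | $(T\phi,(1-T)\phi)$ | $(\phi,0)$ | $\Gamma_d(\pi)$ |
| (b) | $\tau$ | $(T\phi,(1-T)\phi)$ | $(\phi,-\phi)$ | $\Gamma_d(\pi)+\Gamma_d(1-\pi)$ |
| (c) | $\tau$, with $m_1-m_0$ constant | $(T,\phi)$ | $(1,0)$ | $M_d/\{\pi(1-\pi)\}$ |

Put $L=\log(p\vee n)$ and $r_n=\sqrt{L/n}$, and choose a sequence $a_n\to\infty$.

**Assumption 3.** The constants $d,\pi_0,C_0,\sigma^2$ are positive and fixed, and:

1. $\pi_0\le\pi\le1-\pi_0$, and the eigenvalues of $E\phi\phi'$ lie in $[1/C_0,C_0]$.
2. $\operatorname{Var}m_t(X)\le C_0$ for $t=0,1$, and $\sum_j\min(1,|\beta_j|/r_n)\le s$, where $s\ge1$.
3. $E\{\exp(\varepsilon^2/C_0)\mid T,X\}\le2$ and $1/C_0\le E(\varepsilon^2\mid T,X)\le\sigma^2$.
4. $L^{4d+1}\le n$ and $a_n^4sL/\sqrt n\to0$.

The eigenvalue condition refers to the whole population, not to the arms. A suitable $a_n$ exists whenever $s=o(\sqrt n/L)$, the usual range for root-$n$ inference with an unknown design (Cai and Guo, 2017). Let $\mathcal P_n$ be the class of laws and feature vectors that satisfy Assumptions 1–3.

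Write $\hat\Sigma=E_n\psi\psi'$ and $\hat\omega=E_n\omega$. For a set $S$ of columns of $\psi$, let $b_S$ equal $\hat\Sigma_{SS}^{-1}\hat\omega_S$ on $S$ and zero elsewhere. Least squares on $S$ weights the outcomes by $\psi'b_S$, and $\hat\omega-\hat\Sigma b_S$ is the imbalance that remains.

Draw $U$ uniformly from $[0,1]$, independently of the data, and put $\lambda=a_n^{1+U}r_n$.

1. **Treatment selection.** Start from the two columns that do not involve $X$. Repeatedly add the column with the largest absolute imbalance, until $\|\hat\omega-\hat\Sigma b_S\|_\infty\le\lambda$. Call the result $S_T$, and put $\hat b=b_{S_T}$ and $w=\psi'\hat b$.
2. **Outcome selection.** Let $S_Y$ be the support of a minimiser $\hat\beta$ of $\tfrac12E_n(Y-\psi'b)^2+\lambda\|b\|_1$.
3. **Refit.** Let $\tilde\beta$ be the least squares fit on $S_T\cup S_Y$, and put $\hat\theta=\hat\omega'\tilde\beta$.

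If a required matrix is singular the output is arbitrary; this has probability tending to zero. The variance estimate is
$$\hat V=E_n\{(\omega-\hat\omega)'\hat\beta\}^2+E_n\{\min(w^2,\sqrt n)(Y-\psi'\hat\beta)^2\}.$$
No sample splitting is used. The threshold is random so that no law can place many borderline imbalances at it.

**Theorem 3.** Uniformly over $\mathcal P_n$,
$$\sqrt n(\hat\theta-\theta)=\sqrt n\,E_n\{\omega'\beta-\theta+w^\circ\varepsilon\}+o_P(1),$$
where the function $w^\circ(T,X)$ depends only on the law, the features and $\lambda$, and $E(w^{\circ2}\mid U)\le\Gamma$. Moreover, uniformly over $\mathcal P_n$,
$$\sup_u\big|P\{\sqrt n(\hat\theta-\theta)\le u\hat V^{1/2}\}-\Phi(u)\big|\to0,\qquad \hat V\le\operatorname{Var}(\omega'\beta)+\sigma^2\Gamma+o_P(1).$$

To state optimality, fix $\pi\in[\pi_0,1-\pi_0]$ and $\alpha\in(0,1)$. Let $p\ge d+1$, and take $C_0$ large enough to allow $N(0,\sigma^2)$ errors and orthonormal features. Call $v\ge0$ *attainable* if some sequence of intervals has two properties, uniformly over the members of $\mathcal P_n$ with treated fraction $\pi$. Its asymptotic coverage is at least $1-\alpha$. With probability tending to one, its length is at most
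$$2\Phi^{-1}(1-\alpha/2)\big[\{\operatorname{Var}(\omega'\beta)+v\}/n\big]^{1/2}.$$
Let $v^*$ be the infimum of the attainable values.

**Theorem 4.** In case (a), $v^*=\sigma^2\Gamma_d(\pi)$. In case (b), with $q=\min(\pi,1-\pi)$,
$$\sigma^2\Gamma_d(q)\le v^*\le2\sigma^2\Gamma_d(q).$$
In case (c) with $d=1$ and $\pi=1/2$, $v^*=16\sigma^2$.

## 5. Numerical illustration

For linear adjustment, Corollary 1 gives the following worst-case inflation of the second term of (3.1), relative to randomisation.

| Treated fraction $\pi$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| Variance factor $\pi\Gamma_1(\pi)$ | 109.4 | 13.29 | 2.46 | 1.19 |
| Its square root | 10.5 | 3.65 | 1.57 | 1.09 |

Symmetric designs cost less. Suppose that $X$ is symmetric about zero and $e(-x)=1-e(x)$. Then $\pi=1/2$ and $E(TXX')=E(XX')/2$. The supremum in (3.1) over affine $f$ is therefore $2/(1-R^2)$, where $R^2$ refers to the linear regression of $T$ on $X$. By Theorem 2 this is at most 8.

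The simulations of Moosavi et al. (2021) have this symmetry, with standard normal $X$ and $e(x)=\operatorname{expit}(\gamma'x)$. The corresponding AIPW factor is $E\{1/e(X)\}=1+\exp(\|\gamma\|^2/2)$. It is about 26 for their $\gamma$, and about $4\times10^5$ if $\gamma$ is doubled. The regression factor is at most 8 for every $\gamma$. This agrees with the modest variance they report for double-selection outcome regression.

## 6. Discussion

In the models studied here, the cost of uniform validity has a ceiling that depends only on the degree and the treated fraction. An outcome regression estimator stays below that ceiling while remaining uniformly valid.

The guarantee rests on extrapolation. The polynomial model must hold on the whole support of $X$, and the estimator is not doubly robust. The factorial growth of $\Gamma_d$ shows how quickly extrapolation becomes expensive.

Some condition on the covariates is needed, since a binary covariate could equal $T$. Corollary 1 can, however, be applied conditionally. If $X$ is log-concave given arbitrary further covariates $Z$, then
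$$2Ef-E(Tf^2)\le E\,\Gamma_d\{P(T=1\mid Z)\}$$
for polynomials in $X$ whose coefficients depend on $Z$. For the variance bound, overlap is then needed only in $Z$.

We have not found the exact constant in case (b), or $M_d$ for $d\ge2$. Theorem 3 does not cover treatment selection by logistic lasso, and we have not studied finite-sample tuning.

## Appendix

A *needle* is a probability measure on a segment whose log-density is affine. We use the following form of the localisation lemma of Lovász and Simonovits (1993).

**Localisation (Fradelizi and Guédon, 2004).** Let $g_1,g_2$ be continuous on a compact convex set. Suppose that some log-concave probability measure $\mu$ on that set has $\int g_1d\mu\ge0$. Among such measures, $\int g_2d\mu$ is maximised by a point mass or a needle.

### A.1 Proof of Theorem 1

**Step 1: a maximiser in one dimension.** After an affine change of variable, every needle has density $\rho(x)=\exp(-\kappa x)$ on $(0,\ell)$. Here $0\le\kappa<1$, and $\ell$ is fixed by the total mass. We add the case $\kappa=1$, $\ell=\infty$. Let $C_*$ be the best constant in (3.2) over this family.

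The quantile function $-\kappa^{-1}\log(1-\kappa u)$ is continuous in $\kappa\in[0,1]$ and is at most $-\log(1-u)$. Regard $e$ as a function of $u$, so that it ranges over a weak-* compact set. Normalise the coefficient vector of $f$ to unit length. By dominated convergence, both integrals in (3.2) are jointly continuous in $(\kappa,f,e)$, and the right one is positive. Hence $C_*$ is finite and attained.

A maximising $f$ is not constant. Constants give at most $(1-\pi)^{1/r}\pi^{-1/2}$, and $f(x)=x$ in the cut-off design gives more. We may take $e=1_A$, where $A=\{|f|\le y_0\}$ has mass $\pi$ and $y_0>0$, since this choice optimises both sides of (3.2). Scale $f$ so that $\int_Af^2\rho=1$.

**Step 2: reduction to one dimension.** Put $\eta=(2/r)C_*^{-r}$ and $K=(2-r)/r$. We have $(2/r)z^{r/2}\le z+K$ for $z\ge0$, with equality at $z=1$. By rescaling, (3.2) with constant $C_*$ is therefore equivalent to
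$$\int\{\eta(1-e)|g|^r-eg^2-K\}\,d\mu\le0\quad\text{whenever }\deg g\le d,\ \int(e-\pi)\,d\mu\ge0.\tag{A.1}$$
This holds for needles. It also holds for point masses, which correspond to constant $g$ and $e$.

Suppose that it fails for some log-concave $\mu$. Replace $e$ by $\delta+(1-\delta)e$ for a small $\delta>0$, approximate it by a continuous function with values in $[0,1]$, and condition $\mu$ on a large ball. The violation and the constraint both persist. Localisation then gives a contradiction. So (A.1) holds for all log-concave probability measures, and by homogeneity for all finite ones.

It remains to show that the maximiser of Step 1 has $\ell=\infty$ and $A=(0,\xi)$, up to a null set.

**Step 3: first-order conditions.** Up to finitely many points, $(0,\ell)$ is a finite union of intervals that lie alternately in $A$ and in its complement $B$. We call these *pieces*. Put
$$\Lambda=y_0^2+\eta y_0^r,\qquad k_0=\Lambda(1-\pi)-K,\qquad k_1=\Lambda\pi+K>0.$$
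Define $F(y)=k_0-y^2$ on the pieces of $A$, and $F(y)=\eta|y|^r-k_1$ on those of $B$. Since $k_0+k_1=\Lambda$, the function $H=F(f)$ is continuous across the pieces. Let
$$\mathcal L=\int H\rho,\qquad N=\int(1_A-\pi)\rho .$$
Both vanish at the maximiser, and $\mathcal L-\Lambda N$ is the integral in (A.1).

We consider perturbations of size $\epsilon$ of three kinds:

* replacing $f$ by $f+\epsilon h$, with $\deg h\le\deg f$;
* moving the finite endpoints of the pieces, including the ends of the support;
* multiplying $\rho$ by $\exp(\epsilon x)$, or by $\exp\{-\epsilon(x-u)_+\}$ with $\epsilon\ge0$.

The density stays log-concave. Also $\mathcal L$ and $N$ are smooth in $\epsilon$, because $|f|\ge y_0$ on $B$.

Shifting one interior endpoint by $O(|N|)$ restores $N=0$. The two formulas for $H$ agree at the original endpoint, so this shift changes $\mathcal L$ by $O\{|N|(|\epsilon|+|N|)\}$. By (A.1),
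$$\mathcal L(\epsilon)\le C|N(\epsilon)|\{|\epsilon|+|N(\epsilon)|\}.\tag{A.2}$$
The right side is $O(\epsilon^2)$, so every admissible first derivative of $\mathcal L$ is nonpositive. This gives
$$\int F'(f)h\rho=0\quad\text{if }\deg h\le\deg f,\tag{A.3}$$
$$H(0)=0,\qquad H(\ell)=0\ \text{ if }\ell<\infty,\tag{A.4}$$
$$\int H\rho=\int xH\rho=0,\qquad W(u):=\int(x-u)_+H\rho\ge0.\tag{A.5}$$
Since $W''=H\rho$ is not identically zero,
$$\int x^2H\rho=2\int_0^\ell W(u)\,du>0.\tag{A.6}$$

Below, $\sum$ runs over the pieces, and $[\,\cdot\,]$ is the increment across a piece. By (A.4) and the continuity of $H$, every sum of the form $\sum[Hu\rho]$ that occurs is zero.

**Step 4: an interior peak.** Let $(b,b')$ be the leftmost piece of $B$. If $b'=\infty$, then $\kappa=1$ and $A=(0,b)$, so $b=\xi$ and we are done. Suppose that $b'<\infty$.

We claim that neither endpoint maximises $|f|$ on $[b,b']$. At an endpoint inside the support, $|f|=y_0$, and $|f|$ is larger at nearby points of the piece. At an end of the support, $H$ vanishes and has a constant nonzero sign nearby. That sign is positive by (A.5), where at the left end we use $W(u)=\int(u-x)_+H\rho$. As $H$ increases with $|f|$ on $B$, the claim follows.

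So $|f|$ has a maximum at some $c\in(b,b')$. For some integer $j\ge1$,
$$f'(x)=a(x-c)^{2j-1}+O(|x-c|^{2j}),\qquad af(c)<0.\tag{A.7}$$

**Step 5: a two-parameter perturbation.** Put $v(x)=(x-c)^{-j}$, so that $vf'$ is a polynomial. Replace $f$ by $f+\epsilon_1vf'$, each finite endpoint $x$ by $x-\epsilon_1v(x)$, and $\rho$ by $\rho\exp(\epsilon_2x)$. The gradient of $\mathcal L$ vanishes at zero. We show that its Hessian is positive definite.

First, $\partial_2^2\mathcal L>0$ by (A.6). Next, by (A.3) and (A.4),
$$\partial_1\partial_2\mathcal L=\int F'(f)\,xvf'\rho-\sum[xHv\rho]=0.$$
For the last entry, define the linear functional
$$\mathcal M(u)=\sum\Big\{\int F''(f)f'u\rho-[F'(f)u\rho]\Big\}.$$
It is defined for polynomials and for $1/(x-c)$, because $f'(c)=0$. Differentiating twice gives
$$\partial_1^2\mathcal L=\sum\Big\{\int F''(f)v^2f'^2\rho+\big[-2v^2F'(f)f'\rho+v^2(H\rho)'\big]\Big\}=\mathcal M(f'v^2).$$
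If $u$ is a polynomial with $\deg u\le\deg f$, integration by parts and (A.3) give
$$\mathcal M(u)=-\int F'(f)(u'-\kappa u)\rho=0 .$$
Put $\zeta(x)=(x-b)/(x-c)$ and $D=\mathcal M\{1/(x-c)\}$. Both $f'v^2$ and $f\zeta$ are such a polynomial plus a multiple of $1/(x-c)$. Hence
$$\partial_1^2\mathcal L=aD,\qquad\mathcal M(f\zeta)=f(c)(c-b)D.$$
By (A.7), it suffices to prove that $\mathcal M(f\zeta)<0$.

**Step 6: the sign.** Let $G(y)=yF'(y)-rF(y)$. It equals $rk_1$ on $B$ and $-(2-r)y^2-rk_0$ on $A$. We have
$$F''(f)ff'=\{G(f)\}'+(r-1)F'(f)f',\qquad fF'(f)=G(f)+rH.$$
Since $f'\zeta$ is a polynomial of degree less than $\deg f$, (A.3) and (A.4) give
$$\mathcal M(f\zeta)=\sum\Big\{\int\{G(f)\}'\zeta\rho-[G(f)\zeta\rho]\Big\}.$$
A piece of $B$ contributes $-rk_1[\zeta\rho]$. On the pieces of $A$ we integrate by parts. The result is
$$\mathcal M(f\zeta)=\int_A\{(2-r)f^2+r\Lambda\}(\zeta\rho)'+rk_1(\zeta\rho)(0)-rk_1(\zeta\rho)(\ell).$$

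Outside $[b,c]$, $\zeta$ is positive and strictly decreasing. Also $\rho$ is nonincreasing. Hence $(\zeta\rho)'<0$ on $A$. The part of $A$ to the left of $c$ is $(0,b)$, and $\zeta(b)=0$. Therefore
$$\mathcal M(f\zeta)\le-rk_0(\zeta\rho)(0)+r\Lambda\int_{A\cap(c,\ell)}(\zeta\rho)'-rk_1(\zeta\rho)(\ell).$$
The first term vanishes if $b=0$. If $b>0$ it is nonpositive, since (A.4) gives $k_0=f(0)^2$. The other two terms are nonpositive. The second is negative if $b'<\ell$, and the third is negative if $b'=\ell<\infty$. Thus $\mathcal M(f\zeta)<0$.

The Hessian is therefore positive definite. Choose a nonzero direction in the $(\epsilon_1,\epsilon_2)$ plane along which $N$ has zero derivative. Along it, $\mathcal L$ is at least a positive multiple of $\epsilon^2$, whereas (A.2) gives $\mathcal L\le C|\epsilon|^3$. This contradiction shows that $b'=\infty$. Hence $C_*=R_{d,r}(\pi)$. ∎

### A.2 Proof of Corollary 1

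Take $p_k$ with positive leading coefficient, and put $c_k=\int_\xi^\infty p_k(x)\exp(-x)dx$. The zeros of $p_k$ lie in $(0,\xi)$, so $p_k>0$ beyond $\xi$. Expanding $g$ in the $p_k$ gives $R_{d,1}^2=\sum_{k=0}^dc_k^2$, with $c_0^2=(1-\pi)^2/\pi$.

By scaling $e$ down we may assume that $Ee=\pi$. For $f=1+g$, Theorem 1 gives
$$2Ef-E(ef^2)=2-\pi+2E\{(1-e)g\}-E(eg^2)\le2-\pi+R_{d,1}^2=\Gamma_d(\pi).$$
Equality holds in the cut-off design for $g=\sum_{k=0}^dc_kp_k$. Optimising over the scale of $f$ proves the inequality. It also follows that $\Gamma_d$ is nonincreasing.

The formula for $d=1$ uses the treated mean $1-\xi(1-\pi)/\pi$ and the treated variance $1-\xi^2(1-\pi)/\pi^2$.

The monic version of $p_k$ lies between $(x-\xi)^k$ and $x^k$ for $x>\xi$. Its weighted integral there lies between $(1-\pi)k!$ and $k!$. Its squared norm is within a factor $1-\pi$ of that of the monic Legendre polynomial on $(0,\xi)$, which is of order $\xi(\xi/4)^{2k}$. This gives the order of $\Gamma_d$. ∎

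### A.3 Proof of Theorem 2

**Reduction to needles.** For $M\ge1$, inequality (3.3) with constant $M$ reads
$$\int\big[e-M\{e(1-f)^2+(1-e)f^2\}\big]d\mu\le\Big(\int e\,d\mu\Big)^2 .$$
By approximation, take $e$ continuous and $\mu$ compactly supported, with $\int e\,d\mu=\pi$. Localise the left side under the constraint $\int(\pi-e)\,d\nu\ge0$. If the inequality holds for the maximising $\nu$, the left side is at most $(\int e\,d\nu)^2\le\pi^2$. It holds for point masses, so it suffices to treat needles.

**Degree one.** Rescale the needle to have weight $\exp(-x)$ on an interval $I$; the uniform case is a limit. For an interval $J$ of length $6y$, put
$$\Omega(J)=\min_z\int_J(x-z)^2\exp(-x)\,dx,\qquad \nu(J)=\int_J\exp(-x/3)\,dx.$$
Direct integration gives
$$\frac{\Omega(J)}{\nu(J)^3}=\frac{\sinh^23y-9y^2}{108\sinh3y\,\sinh^3y}
=\frac1{27}\,\frac{\sum_{k\ge2}36^ky^{2k}/(2k)!}{\sum_{k\ge2}(36^k-3\cdot16^k+3\cdot4^k)y^{2k}/(2k)!}.$$
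The sequence $1-3(4/9)^k+3(1/9)^k$ is positive and increasing for $k\ge2$. Hence the ratio decreases in $y$. If $I$ is split into intervals $I_1$ and $I_2$, it follows that
$$\Omega(I_1)+\Omega(I_2)\ge\Omega(I)\,\frac{\nu(I_1)^3+\nu(I_2)^3}{\nu(I)^3}\ge\frac{\Omega(I)}4 .$$
So approximating $X$ by the nearer of two points leaves at least a quarter of its variance. An affine function of $T$ takes at most two values. Therefore $1-\operatorname{Corr}(X,T)^2\ge1/4$, which is (3.3) with constant 4. A uniform covariate split at its median has squared correlation $3/4$.

**General degree.** Let $\Delta(y)$ be the distance from $y$ to $\{0,1\}$. We first show that
$$\int_{-1}^1\Delta\{g(u)\}^2du\ge c/d\quad\text{if }\deg g\le d\text{ and }g(0)=1/2.\tag{A.8}$$
Let $g^*=\max_{|u|\le1}(1-u^2)|g(u)|$. If $g^*\le4$, Bernstein's inequality for polynomials gives $|g'|\le Cd$ on $[-1/2,1/2]$, and (A.8) follows.

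If $g^*>4$, put $u=\cos\vartheta$. The trigonometric Bernstein inequality gives $|g|\sin^2\vartheta\ge2$ on an interval of $\vartheta$ of length $1/(d+2)$. There $\Delta(g)\ge|g|/2$, so $\Delta(g)^2\sin\vartheta\ge1$. Again (A.8) follows.

Now take the needle $\rho=\exp(-\kappa x)$ on $(0,\ell)$, and put $q=\min(\pi,1-\pi)$. Suppose first that $f-1/2$ has no zero between the quantiles $q/4$ and $1-q/4$. Each arm has mass at least $q/2$ in that range, so $E(T-f)^2\ge q/8$.

Otherwise let $x_0$ be such a zero, and put $h=\min(x_0,\ell-x_0,1/\kappa)$. The mass on each side of $x_0$ is at least $q/4$, which gives $h\rho(x_0)\ge q/12$. Also $\rho\ge\rho(x_0)/3$ within distance $h$ of $x_0$. Applying (A.8) to $f(x_0+hu)$ gives $E(T-f)^2\ge cq/d$. Hence $M_d\le Cd$.

Conversely, the squared orthonormal Legendre coefficients of a step at the midpoint are $O(k^{-2})$. Its squared approximation error is thus $O(1/d)$, so $M_d\ge cd$. ∎

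### A.4 Proof of Theorem 3

It suffices to argue along an arbitrary sequence from $\mathcal P_n$. The constants $c,C$ depend only on those in Assumption 3. Inequalities between random quantities hold with probability tending to one.

**Step 1: the design.** Put $\Sigma=E\psi\psi'$ and $\bar\omega=E\omega$, and define
$$Q(b)=2\bar\omega'b-b'\Sigma b,\qquad Q_n(b)=2\hat\omega'b-b'\hat\Sigma b.$$
Theorem 1 with $r=2$, applied to both arms, places the eigenvalues of $\Sigma$ in $[c,C]$. This covers case (c), since $\tau T+f=T(f+\tau)+(1-T)f$. Corollary 1 and (3.3) give $Q\le\Gamma$. Also $\|\bar\omega\|_2\le C$.

A polynomial $g$ of degree at most $d$ in a log-concave vector satisfies
$$P\{|g|>u^d(Eg^2)^{1/2}\}\le C\exp(-cu)$$
(Nazarov et al., 2003). In particular, $Eg^4\le C(Eg^2)^2$. Truncate the features at $CL^d$, apply Bernstein's probability inequality, and use $L^{4d+1}\le n$. This gives
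$$\|\hat\Sigma-\Sigma\|_{\max}+\|E_n\phi\phi'-E\phi\phi'\|_{\max}+\|\hat\omega-\bar\omega\|_\infty=O_P(r_n).\tag{A.9}$$

Let $k_n=\lceil1/(a_nr_n^2)\rceil$. Then $k_nr_n^2\to0$ and $s+\lambda^{-2}=o(k_n)$. Uniformly over unit vectors $b$ with at most $k_n$ nonzero entries,
$$b'\hat\Sigma b\ge b'\Sigma b-o_P(1),\qquad(\hat\omega-\bar\omega)'b=o_P(1).\tag{A.10}$$
The second statement follows from (A.9). For the first, fix $M$. The functions $\min\{(\psi'b)^2,M\}$ form a bounded VC-subgraph class of dimension $O(k_nL)$. Their sample means are therefore uniformly within $O_P(M\sqrt{k_n}\,r_n)$ of their expectations (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Truncation lowers each expectation by at most $C/M$. Now let $M\to\infty$.

**Step 2: treatment selection stops.** By (A.10), uniformly over $|S|\le k_n$,
$$\hat\Sigma_{SS}\succeq cI,\qquad\|b_S\|_2\le C,\qquad0\le Q_n(b_S)\le Q(b_S)+o_P(1)\le\Gamma+o_P(1).$$
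The vector $b_S$ maximises $Q_n$ over vectors supported on $S$. Adding a column $j$ with absolute imbalance above $\lambda$ raises this maximum by at least $\lambda^2/\hat\Sigma_{jj}\ge c\lambda^2$. Hence
$$|S_T|\le C/\lambda^2,\qquad\|\hat b\|_1\le C/\lambda.$$
This is the familiar energy argument for greedy algorithms (Barron et al., 2008).

**Step 3: the weights stabilise.** Let $\Psi(l)=\max_b\{Q(b)-2l\|b\|_1\}$. This function is nonincreasing, with values in $[0,\Gamma]$. Let $b^\circ$ be the maximiser at $l=\lambda$, and put $w^\circ=\psi'b^\circ$. Optimality in the scale of $b^\circ$ gives $E(w^{\circ2}\mid U)=\Psi(\lambda)$. Using only the column $T$ gives $\Psi(\lambda)\ge(1-\lambda)^2/\pi$.

We have $\hat b'\hat\Sigma\hat b=Q_n(\hat b)$, and the stopping rule gives $b^{\circ\prime}\hat\Sigma\hat b\ge\hat\omega'b^\circ-\lambda\|b^\circ\|_1$. Chebyshev's inequality given $U$ yields $Q_n(b^\circ)=Q(b^\circ)+o_P(1)$. Thus, for fixed $M>1$,
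$$\begin{aligned}E_n(w-w^\circ)^2&\le Q_n(\hat b)-Q_n(b^\circ)+2\lambda\|b^\circ\|_1\\
&\le Q(\hat b)-\Psi(\lambda)+o_P(1)\\
&\le\Psi(\lambda/M)-\Psi(\lambda)+C/M+o_P(1).\end{aligned}$$
The variable $\log\lambda$ is uniform on an interval of length $\log a_n$. Hence the nonnegative difference $\Psi(\lambda/M)-\Psi(\lambda)$ has expectation at most $\Gamma\log M/\log a_n$. Letting $n\to\infty$ and then $M\to\infty$ gives
$$E_n(w-w^\circ)^2=o_P(1).\tag{A.11}$$

**Step 4: the lasso.** We follow the standard argument (Bickel, Ritov and Tsybakov, 2009). The errors are conditionally sub-Gaussian, so $\|E_n\psi\varepsilon\|_\infty\le\lambda/2$. At most $s$ entries of $\beta$ exceed $r_n$ in absolute value, and the rest have $\ell_1$ norm at most $s\lambda$. With $\delta=\hat\beta-\beta$, the optimality conditions give
$$\delta'\hat\Sigma\delta+\tfrac12\lambda\|\delta\|_1\le2\lambda\sqrt s\,\|\delta\|_2+2s\lambda^2 .$$
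By (A.9), $\delta'\hat\Sigma\delta\ge c\|\delta\|_2^2-O_P(r_n)\|\delta\|_1^2$. Since $sr_n\to0$, it follows that
$$\|\delta\|_1\le Cs\lambda,\qquad\|\delta\|_2^2+\delta'\hat\Sigma\delta\le Cs\lambda^2.\tag{A.12}$$
For $j\in S_Y$ we have $|(\hat\Sigma\delta)_j|\ge\lambda/2$. Hence
$$|S_Y|\lambda^2/4\le\{C+|S_Y|O_P(r_n)\}\,\delta'\hat\Sigma\delta,$$
and so $|S_Y|\le Cs$.

**Step 5: the refit.** The normal equations give the identity
$$\hat\theta-\hat\omega'\beta-E_nw\varepsilon=(\hat\omega-\hat\Sigma\hat b)'(\tilde\beta-\beta).$$
The imbalance vanishes on $S_T$, and $\tilde\beta-\hat\beta$ is supported on $S_T\cup S_Y$. With $J=S_Y\setminus S_T$, the right side is therefore bounded in absolute value by
$$\lambda\|\delta\|_1+\lambda\sqrt{|J|}\,\|(\tilde\beta-\hat\beta)_J\|_2 .$$

Let $Z_j\in\mathbb R^n$ be the residual of column $j$ after projection on the columns in $S_T$. The vector $(\tilde\beta-\hat\beta)_J$ is the least squares coefficient of $\varepsilon-\psi'\delta$ on $Z_J$. Since $|S_T\cup S_Y|\le k_n$, (A.10) gives $Z_J'Z_J/n\succeq cI$.

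The set $S_T$ does not depend on the outcomes. The sub-Gaussian maximal inequality, given $U$ and the design, therefore yields $\max_j|Z_j'\varepsilon|/n=O_P(r_n)$. Together with (A.12), this gives $\|(\tilde\beta-\hat\beta)_J\|_2\le C\sqrt s\,\lambda$. The remainder is thus $O_P(s\lambda^2)=o_P(n^{-1/2})$.

By (A.11) and the conditional Chebyshev inequality, $\sqrt n\,E_n(w-w^\circ)\varepsilon=o_P(1)$. This proves the expansion.

**Step 6: studentisation.** Given $U$, the summands in the expansion are independent and centred, with bounded fourth moments. Their variance is
$$V=\operatorname{Var}(\omega'\beta)+E(w^{\circ2}\varepsilon^2\mid U),$$
which lies between $c$ and $\operatorname{Var}(\omega'\beta)+\sigma^2\Gamma$. The Berry–Esseen theorem applies. It remains to show that $\hat V-V=o_P(1)$.

By (A.9) and (A.12), $E_n(\omega'\delta)^2=o_P(1)$, which handles the first term of $\hat V$. By (A.11), $E_n|\min(w^2,\sqrt n)-w^{\circ2}|=o_P(1)$. The conditional Markov inequality gives the same with the extra factor $\varepsilon^2$. Finally,
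$$E_n\{\min(w^2,\sqrt n)(\psi'\delta)^2\}\le C\sqrt n\,s\lambda^2\to0.$$
The Cauchy–Schwarz inequality and the law of large numbers complete the proof. ∎

### A.5 Proof of Theorem 4

The upper bounds follow from Theorems 2 and 3 and the monotonicity of $\Gamma_d$.

For the lower bound in case (a), let the first covariate follow the exponential cut-off design. Take its Laguerre polynomials $\phi_*$ of degrees $0,\dots,d$ as features. Let the remaining features be independent standard normal covariates. Take $N(0,\sigma^2)$ errors, $m_0=0$ and $m_1=h'\phi_*/\sqrt n$. For each fixed $h$, this law belongs to $\mathcal P_n$ for large $n$, and $\operatorname{Var}m_1\to0$.

The family is locally asymptotically normal, with information $E(T\phi_*\phi_*')/\sigma^2$. By Corollary 1, the information bound for $\tau_1$ is $\sigma^2\Gamma_d(\pi)$.

Let $v$ be attainable and let $v'>v$. The midpoint of the interval is farther than $\Phi^{-1}(1-\alpha/2)\sqrt{v'/n}$ from $\tau_1$ with probability at most $\alpha+o(1)$, for each $h$. Apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) to the indicator loss of this event. It gives $v'\ge\sigma^2\Gamma_d(\pi)$.

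For case (b), use the same construction for the smaller arm. For case (c), use a uniform covariate split at its median, and perturb the intercept, slope and effect by $h/\sqrt n$. The information bound is then $16\sigma^2$. ∎
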